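# CLOSE LOSSES, DIFFERENT MINIMA

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical learning objective is coherent when its backward pass differentiates its forward pass, and faithful when it stays near the intended objective. We ask whether these two properties prevent it from acquiring new local minima. In von Mises–Fisher (vMF) learning they do not. The exact loss has no trap in feature space for any class state, and we characterize the smooth potentials with positive Hessian that share this property. The Bessel ratio is extremal: every trap-free approximation lies above it, and a trap-free approximation with the correct slope at zero concentration is exact. Consequently, the finite Miller forward has traps at every starting depth, and under the settings used in practice they can be arbitrarily deep. In dimension $p\ge128$, the recent AR/FR realization admits traps exactly when there are at least $p+2$ classes. Dilating its argument by $1+\nu^{-3}$, where $\nu=p/2-1$, removes all of them while retaining coherence, fixed depth and cubic accuracy. The dilation required is $1+(0.577\ldots+O(\nu^{-1}))\nu^{-3}$.

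## 1 Introduction

An approximate objective is usually judged one point at a time, by comparing its values and derivatives with a reference. An optimizer also depends on a global property, namely whether the objective has wells from which descent cannot escape. Pointwise accuracy limits the depth of such wells but does not decide whether they exist. **A coherent and accurate approximation can stop an optimizer where the exact objective cannot.**

We study this issue for the vMF losses of ProCo (Du et al., 2024) and PATT (He et al., 2025). In dimension $p=2\nu+2$, their scores are built from

$$
\Phi_\nu(x)=\log I_\nu(x)-\nu\log x,\qquad \Phi_\nu'(x)=R_\nu(x)=\frac{I_{\nu+1}(x)}{I_\nu(x)}.
$$

Peng et al. (2026a) found that existing implementations combine a finite Miller recurrence with a backward rule that is not its derivative. They examined two coherent alternatives. *Consistent recurrence* differentiates the finite forward, and *AR/FR* is a closed-form pair with ratio error at most $\nu^{-3}$. Their error proof needs only the size of a Riccati residual. We show that the shape of the same residual controls local minima.

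The exact normalizer is an eigenfunction of the Laplacian, which gives the exact loss a minimum principle. An approximation disturbs this equation by its residual, and a simplex of competing classes turns that residual into the loss landscape. **The exact vMF potential lies on the boundary of the trap-free potentials, so the direction of an error matters however small it is.**

We prove three groups of results.

1. **Characterization and rigidity.** We give a necessary and sufficient condition for the absence of traps, show that $R_\nu$ is the smallest trap-free radial rule, and bound trap depth from both sides (Theorems 2–4).
2. **Traps in both coherent realizations.** Consistent recurrence has traps at every starting depth. For AR/FR we find the exact class-count threshold and the order of the deepest trap (Corollary 5 and Theorem 6).
3. **A sharp fixed-depth repair.** A single dilation makes AR/FR trap-free for all class states, and we determine its optimal leading constant (Theorem 7).

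## 2 Traps in realized objectives

### 2.1 Potentials, banks and traps

Let $p\ge3$. A *potential* is an even function $F\in C^2(\mathbb R)$ with $F'(x)\to1$ as $x\to\infty$. We also write $F(z)=F(\|z\|)$ on $\mathbb R^p$.

Class $j$ has natural parameter $a_j=\kappa_j\mu_j\in\mathbb R^p$ and bias $b_j$. For a feature $f$ and temperature $\tau$, put $z=f/\tau$. The logit of class $j$ is $F(z+a_j)-F(a_j)+b_j$. With $K$ classes and label $y$, the cross-entropy is

$$
L=\log(1+u),\qquad u(z)=\sum_{j\ne y}c_j\,e^{F(z+a_j)-F(z+a_y)}. \tag{1}
$$

The weights $c_j>0$ are arbitrary because the biases are. We call the data $(a_j,c_j)$ a *bank*. A bank is *trivial* if all $a_j$ equal $a_y$, in which case $L$ is constant. As in Peng et al. (2026a), the bank is frozen and the feature ranges over $\mathbb R^p$.

A *trap* is a bounded open set $\Omega$ whose *depth* $\min_{\partial\Omega}L-\inf_\Omega L$ is positive. Gradient flow started near the bottom of a trap never leaves it. Every trap contains a local minimum, and every strict local minimum lies in a trap. We call $F$ *trap-free* if no bank has a trap. We write $\mathcal D(F)$ for the supremum of depths over all banks, with $\mathcal D(F)=0$ if $F$ is trap-free.

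### 2.2 The exact loss and the general criterion

Define

$$
\chi_F(x)=\frac{\Delta e^F}{e^F}=F''(x)+F'(x)^2+\frac{p-1}{x}F'(x),\qquad \chi_F(0)=pF''(0). \tag{2}
$$

The Riccati equation for $R_\nu$ says that $\chi_{\Phi_\nu}\equiv1$. The residual studied by Peng et al. (2026a) is $1-\chi_F$.

**Proposition 1 (Minimum principle).** *For $F=\Phi_\nu$ and any bank, $L$ is constant or has no local minimum. In particular, $\Phi_\nu$ is trap-free.*

This is an instance of the classical argument behind Earnshaw's theorem. Our concern is which other potentials have the property.

If $F$ is smooth and $F''>0$, then $m=\nabla F(z)$ maps $\mathbb R^p$ diffeomorphically onto the open unit ball $\mathbb B$. Put $S(m)=\nabla^2F(z)+mm^\top$.

**Theorem 2 (Trap-free criterion).** *A smooth potential with $F''>0$ is trap-free if and only if the following holds. For each $m_0\in\mathbb B$ there is a nonzero matrix $Q\succeq0$ such that $m\mapsto\operatorname{tr}(QS(m))$ lies on or below its tangent plane at $m_0$ throughout $\mathbb B$.*

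Since $\operatorname{tr}S=\chi_F$, the exact potential satisfies the criterion with $Q=I$ and equality everywhere. All proofs are in Appendix B.

## 3 When approximation creates traps

### 3.1 The Bessel ratio is extremal

Place $p+1$ competitors at the vertices of a small regular simplex around the true class. To leading order, the loss is then an increasing affine function of $\chi_F(\|z+a_y\|)$. This yields a one-variable test.

**Theorem 3 (Rigidity).** *Suppose that a potential $F$ has no trap with $K=p+2$. Then $\chi_F$ is nonincreasing, $pF''(0)\ge1$, and*

$$
R_\nu(x)\le F'(x)\le\Lambda R_\nu(\Lambda x)\quad(x\ge0),\qquad \Lambda=\sqrt{pF''(0)}. \tag{3}
$$

*In particular, if $F''(0)=1/p$, then $F-\Phi_\nu$ is constant.*

Ratio approximations are often designed to behave like $x/p$ at zero and to tend to one at infinity. Every inexact $C^1$ approximation of this kind integrates to a loss with traps.

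### 3.2 Trap depth follows the potential error

Let $E=F-\Phi_\nu$. When many concentrated competitors surround the true class, the loss instead approaches a constant minus $E$.

**Theorem 4 (Depth).** *Every potential satisfies*

$$
\sup_{0\le x_1\le x_2}\bigl[E(x_1)-E(x_2)\bigr]\le\mathcal D(F)\le2\,(\sup E-\inf E). \tag{4}
$$

*If the left side is positive, it is approached by traps on which the true-class probability is uniformly as small as we like, while at some other feature it is as close to one as we like.*

### 3.3 Consistent recurrence has deep traps

For integers $M>\nu\ge1$, Miller's recurrence is $B_{M+1}=0$, $B_M=1$, $B_{k-1}=(2k/x)B_k+B_{k+1}$. Its forward potential and clipped backward rule are

$$
\widetilde\Phi=\log I_0+\log\frac{B_\nu}{x^\nu B_0},\qquad g=\min\{B_{\nu+1}/B_\nu,\,1\}.
$$

**Corollary 5 (Finite recurrence).** *For all $M>\nu\ge1$, the potential $\widetilde\Phi$ has a trap with $K=p+2$. If $\nu$ is odd and $M$ is even, then*

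$$
\widetilde\Phi'<R_\nu<g\ \text{ on }(0,\infty),\qquad \mathcal D(\widetilde\Phi)=\infty.
$$

*In that case, on any annulus $0<x_1\le\|z\|\le x_2$, a suitable bank makes the angle between the clipped update and the consistent update uniformly as close to $180^\circ$ as we like.*

The parity condition covers the start $M=2\nu$ at $p=128$, $512$ and $1024$. For these banks, the incoherent update moves the feature out of the well and the coherent update moves it in.

## 4 A trap-free paired realization

### 4.1 The class-count threshold for AR/FR

With $s=\sqrt{\nu^2+x^2}$, the AR/FR pair is

$$
\begin{aligned}
F_R&=s-\nu\log(\nu+s)-\tfrac12\log s+\frac{3x^2-2\nu^2}{24s^3},\\
A_R=F_R'&=\frac{x}{\nu+s}-\frac{x}{2s^2}+\frac{x(4\nu^2-x^2)}{8s^5}.
\end{aligned}
$$

**Theorem 6 (Traps of AR/FR).**

1. *For every $p\ge3$ and $K\ge p+2$, some bank has a trap.*
2. *For $p\ge128$ and $K\le p+1$, no bank has a trap. For a nontrivial bank, $\nabla^2L$ has a negative eigenvalue at every critical point.*
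3. *With $d_*=7\sqrt{21}/900$, we have $d_*-O(\nu^{-1})\le\nu^2\mathcal D(F_R)\le2d_*+O(\nu^{-1})$.*

The threshold arises because the mean parameters of at most $p$ competitors lie in a hyperplane, and its normal is a direction of negative curvature. At $p=1024$, for example, no bank of 1000 classes has a trap, while some bank of 1026 classes does.

### 4.2 A dilation removes every trap

For $\lambda>0$, consider the coherent fixed-depth pair

$$
F_\lambda(x)=\lambda^{-1}F_R(\lambda x),\qquad F_\lambda'(x)=A_R(\lambda x).
$$

Put $\varepsilon=1/\nu$ and $\delta=\nu^3(1-1/\lambda)$, and define

$$
\delta_*=\max_{0\le w\le1}\tfrac38\,w^2(1+w)^2(20w^2-35w^4-1)=0.577\ldots.
$$

This polynomial has only real roots, and its single positive peak in $[0,1]$ is at $w\approx0.609$. We use only $0.57<\delta_*<0.6$.

**Theorem 7 (Sharp repair).** *Let $p\ge128$.*

1. *If $\delta<\dfrac{\delta_*-\varepsilon}{1+2.5\varepsilon}$, then $F_\lambda$ has a trap with $K=p+2$.*
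2. *If $\delta\ge\dfrac{\delta_*+\varepsilon}{1-2.5\varepsilon}+21\varepsilon$, then $F_\lambda$ is trap-free. For every $K$ and every nontrivial bank, $\nabla^2L$ has a negative eigenvalue at every critical point.*

*In particular, $\lambda=1+\frac12\nu^{-3}$ leaves traps and $\lambda=1+\nu^{-3}$ removes them. For the latter choice,*

$$
0\le F_\lambda'(x)-R_\nu(x)\le\tfrac34\nu^{-3}\qquad(x\ge0). \tag{5}
$$

By (5), the score and loss certificates that Peng et al. (2026a) derive from a ratio error of $\nu^{-3}$ also hold for the repaired pair.

## 5 Discussion

These are worst-case results in exact arithmetic for a frozen bank. They do not show that training visits a trap. The traps of AR/FR are shallow, and arbitrarily deep recurrence traps require unbounded radii. Absence of traps also does not by itself imply convergence to the infimum of the loss.

We make no claim about local minima of the loss restricted to the unit sphere. There is nevertheless a consequence for normalized features. For a trap-free potential, the minimum of $L$ over $\|z\|\le1/\tau$ is attained on the boundary. Lowering the temperature therefore never raises the best loss available to a unit feature. The traps in Theorems 3 and 4 are balls that can be centered at zero, so they violate this monotonicity.

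## 6 Conclusion

The exact vMF loss has a minimum principle that coherence and fidelity do not preserve. Preserving it requires an approximation that errs upward and has a monotone Riccati residual. Consistent recurrence and AR/FR both fail this test, and a dilation of relative size $\nu^{-3}$ repairs AR/FR.

# Supplementary Material

## A Related work

**Numerical vMF learning.** AR/FR, its residual identity and the parity law for the recurrence ratio are due to Peng et al. (2026a). Peng et al. (2026b) improve the certificate to $|A_R-R_\nu|\le\frac14\nu^{-3}$ for $p\ge5$ and derive state-dependent tolerances. Both works bound errors at a given feature. Our results concern the minima of the resulting loss.

**Harmonic potentials.** The closest landscape result we know is that of Panigrahy et al. (2018). They extend Earnshaw's argument to Laplace eigenfunctions in order to exclude spurious minima of a squared loss. Proposition 1 applies the same idea to a quotient of eigenfunctions, as in Doob's $h$-transform. Their condition is sufficient, while Theorems 2–4 give a characterization and converses for the Softmax loss.

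**Bessel approximation.** Bounds that are sharp at zero and infinity, and Riccati comparison as a way to prove them, are well developed (Amos, 1974; Ruiz-Antolín and Segura, 2016; Segura and Suzuki, 2026). We use that comparison in Theorem 3. Writing Miller's iterates in terms of two independent solutions is also classical (Gautschi, 1967).

**Transport curvature.** The concavity along hyperplanes used in Theorem 6 has the form of the curvature condition of Ma, Trudinger and Wang (2005). Khan and Zhang (2019) study it for costs generated by convex potentials. We verify the needed inequality directly.

## B Theoretical proofs

### B.1 Proofs of the minimum principle and the criterion

**Proposition 1.** The function $e^{\Phi_\nu(z)-\Phi_\nu(0)}$ is the average of $e^{\langle z,\omega\rangle}$ over unit vectors $\omega$, so it equals its own Laplacian. Hence $u$ is a quotient of positive solutions of $\Delta h=h$, and

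$$
\Delta u+2\nabla\Phi_\nu(z+a_y)\cdot\nabla u=0.
$$

By the strong maximum principle, $u$ is constant near any local minimum. Being analytic, it is then constant everywhere. ∎

**Critical points.** Let $F$ be smooth with $F''>0$. Write $u_j$ for the terms of (1), and put $\pi_j=u_j/u$ and $m_j=\nabla F(z+a_j)$. Then $\nabla u=\sum_{j\ne y}u_j(m_j-m_y)$. At a critical point,

$$
\sum_{j\ne y}\pi_jm_j=m_y,\qquad \frac{\nabla^2u}{u}=\sum_{j\ne y}\pi_jS(m_j)-S(m_y). \tag{6}
$$

There $\nabla^2L$ is a positive multiple of $\nabla^2u$. Any finite set of points $m_j,m_y\in\mathbb B$ and positive probability weights $\pi_j$ is realized at $z=0$ by some bank.

**Theorem 2, sufficiency.** Apply the tangent-plane inequality at $m_0=m_y$ to (6). This gives $\operatorname{tr}(Q\nabla^2u)\le0$, so no critical point of any bank has a positive definite Hessian.

Suppose that some bank has a trap, and fix a competitor $j$. Vary $a_j$, adjusting $c_j$ to hold $u_j(z)$ fixed. The derivative of $\nabla u(z)$ under this variation is the invertible matrix $u_j\nabla^2F(z+a_j)$. Thus $(z,a_j,c_j)\mapsto\nabla u$ is a submersion. By parametric transversality, arbitrarily close banks have only nondegenerate critical points. The trap persists for such a bank, and its minimizer has a positive definite Hessian. This is a contradiction.

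**Theorem 2, necessity.** Fix $m_0$. If $F$ is trap-free, (6) shows that the convex hull of

$$
\{(m-m_0,\;S(m)-S(m_0)):m\in\mathbb B\}
$$

is disjoint from $\{0\}\times\{H:H\succ0\}$. Separating these convex sets gives $(\ell,Q)\ne0$, with $Q$ symmetric, such that

$$
\langle\ell,m-m_0\rangle+\operatorname{tr}\bigl(Q(S(m)-S(m_0))\bigr)\le\operatorname{tr}(QH)
$$

for all $m\in\mathbb B$ and $H\succ0$. Taking $m=m_0$ gives $Q\succeq0$. Letting $H\to0$ shows that the left side is nonpositive. If $Q=0$, this forces $\ell=0$ because $m_0$ is interior, so $Q\ne0$. We have found an affine majorant touching at $m_0$, and it must be the tangent plane. ∎

### B.2 Proof of rigidity

Let $v_1,\dots,v_{p+1}$ be the unit vertices of a regular simplex. They have mean zero and second moment $I/p$. Take competitors $a_j=a_y+\varrho v_j$ with $c_j=1/(p+1)$. Taylor's theorem for $e^F$ gives

$$
u(z)=1+\frac{\varrho^2}{2p}\,\chi_F(\|z+a_y\|)+o(\varrho^2)
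$$

uniformly on compact sets. If $\chi_F(x_1)<\chi_F(x_2)$ for some $0\le x_1<x_2$, the ball $\|z+a_y\|<x_2$ is a trap for small $\varrho$. Hence $\chi_F$ is nonincreasing.

By (2), $F''(x)\to\chi_F(\infty)-1$. Since $F'$ converges, this limit is zero. Thus $1\le\chi_F\le\chi_F(0)=\Lambda^2$.

For $k>0$, put $W_k(x)=x^{p-1}e^{F(x)+\Phi_\nu(kx)}$. Equation (2) and the Riccati equation give

$$
\frac{d}{dx}\Bigl[W_k(x)\bigl(F'(x)-kR_\nu(kx)\bigr)\Bigr]=W_k(x)\bigl(\chi_F(x)-k^2\bigr).
$$

Integrating from zero with $k=1$ and with $k=\Lambda$ proves (3). If $\Lambda=1$, the two bounds coincide. ∎

### B.3 Proof of the depth bounds

Replace $F$ by $\Phi_\nu$ in (1), keeping $a_j$ and $c_j$. The logarithm of each term changes by at most $\sup E-\inf E$, and so does $L$. Proposition 1 then gives the upper bound.

For the lower bound, fix $x_1<x_2$ with $E(x_1)>E(x_2)$. Take unit vectors $\omega_j$ with positive probability weights $\ell_j$, and set

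$$
a_y=0,\qquad a_j=\sigma\omega_j,\qquad c_j=C\ell_je^{-F(\sigma)}. \tag{7}
$$

Because $F'\to1$, we have $F(z+\sigma\omega_j)-F(\sigma)\to\langle z,\omega_j\rangle$ as $\sigma\to\infty$. Therefore, uniformly on compact sets,

$$
u\to CU,\qquad U(z)=e^{-F(z)}\sum_j\ell_je^{\langle z,\omega_j\rangle}.
$$

Choose the parameters in the following order.

1. Choose $(\omega_j,\ell_j)$ to approximate the uniform measure. Then $\log U$ is uniformly close to $-E(\|z\|)-\Phi_\nu(0)$ on $\|z\|\le x_2$.
2. Choose $C$ so that $CU$ is large on this ball.
3. Choose a unit vector $\xi$ different from every $\omega_j$. Since $F(r)/r\to1$, we have $U(r\xi)\to0$. Fix $r$ so that $CU(r\xi)$ is small.
4. Take $\sigma$ large.

On the ball, $L$ is close to $\log u$, so the depth is at least $E(x_1)-E(x_2)$ up to an arbitrarily small error. The true-class probability $1/(1+u)$ is near zero on the ball and near one at $r\xi$. ∎

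### B.4 Proof for the finite recurrence

Induction shows that $x^{M-k}B_k$ is a polynomial in $x^2$ with positive coefficients and nonzero constant term for $0\le k\le M$. Hence $\widetilde\Phi$ is an analytic potential.

In this subsection, $K_k$ denotes the modified Bessel function of the second kind. Both $I_k$ and $(-1)^kK_k$ solve the recurrence. The Wronskian identity $x(I_MK_{M+1}+I_{M+1}K_M)=1$ gives

$$
B_k=xK_{M+1}I_k\bigl(1+(-1)^{M-k}\rho_k\bigr),\qquad
\rho_k=\prod_{i=k}^{M}\frac{I_{i+1}}{I_i}\,\frac{K_i}{K_{i+1}}.
$$

Consequently,

$$
E=\widetilde\Phi-\Phi_\nu=\log\frac{1+(-1)^{M-\nu}\rho_\nu}{1+(-1)^M\rho_0}. \tag{8}
$$

The functions $x^{-i}I_i$ and $x^{-i}K_i$ are Laplace transforms of positive densities on $(-1,1)$ and $(1,\infty)$, respectively (DLMF §10.32). Their logarithms therefore have positive second derivatives. It follows that $I_{i+1}/I_i$ and $K_i/K_{i+1}$ have positive derivatives, and both tend to one. Thus $0<\rho_0<\rho_\nu<1$, both functions have positive derivatives, and both tend to one.

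For $i\ge1$, each of the two ratios is $O(x)$ at zero. Since $M>\nu\ge1$, we obtain $E=O(x^4)$, and so $\widetilde\Phi''(0)=1/p$. Also $E\not\equiv0$ because $\rho_0<\rho_\nu$. Theorem 3 gives a trap with $p+2$ classes.

Now let $\nu$ be odd and $M$ even. Then $E=\log\frac{1-\rho_\nu}{1+\rho_0}$ has negative derivative and tends to $-\infty$. Hence $\widetilde\Phi'<R_\nu$, and Theorem 4 gives $\mathcal D(\widetilde\Phi)=\infty$. Moreover,

$$
\frac{B_{\nu+1}}{B_\nu}=R_\nu\frac{1+\rho_{\nu+1}}{1-\rho_\nu}>R_\nu,
$$

in agreement with the known parity law. Since $R_\nu<1$, we have $g>R_\nu$.

Finally, a backward rule $A$ supplies the field

$$
\frac{u}{1+u}\left[\sum_{j\ne y}\pi_jA(\|z+a_j\|)\frac{z+a_j}{\|z+a_j\|}-A(\|z\|)\frac z{\|z\|}\right]
$$

for the bank (7). Suppose $A(\infty)=1$. Let $\sigma\to\infty$, and then let $(\omega_j,\ell_j)$ approach the uniform measure. The bracket tends uniformly on the annulus to $(R_\nu-A)(\|z\|)\,z/\|z\|$. The limits for $A=\widetilde\Phi'$ and $A=g$ are nonzero and point in opposite directions. ∎

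### B.5 Auxiliary estimates for AR/FR

Put $w=\nu/\sqrt{\nu^2+x^2}$. Primes on functions of $w$ denote $d/dw$. Define

$$
n=\tfrac12+\tfrac\varepsilon8(w-5w^3),\qquad
\alpha=\frac{w}{1+w}-\varepsilon w^2n,\qquad
\beta=\frac{w^3\alpha'}{\alpha^2}.
$$

Then $A_R=\varepsilon x\alpha$. With $m=\nabla F_R$ and $t=\|m\|^2=A_R^2$,

$$
t=\frac{(1-w^2)\alpha^2}{w^2},\qquad \nabla^2F_R=\varepsilon(\alpha I-\beta\,mm^\top). \tag{9}
$$

Taking the trace and adding $t$ recovers the residual identity of Peng et al. (2026a):

$$
\begin{gathered}
\chi_{F_R}=1+\varepsilon^3\eta,\qquad \eta=\eta_0+\varepsilon\eta_1,\\
\eta_0=\tfrac14(w^3-12w^5+15w^7),\qquad
\eta_1=\tfrac1{64}w^4(1-w^2)(1-5w^2)^2.
\end{gathered} \tag{10}
$$

**Lemma 8.** *Let $p\ge128$. Then $F_R''(x)>0$ and $xF_R''(x)\le\frac12$ for $x\ge0$. As functions of $t\in[0,1)$, with subscripts denoting derivatives:*

(a) $\beta_t<0$, $\ \beta_{tt}>0$, $\ \beta_t+2\alpha_{tt}<0$, *and* $\ \alpha_t-t\beta_t<0$.

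(b) $\alpha_t\ge-0.521$, $\ \alpha_t+2t\alpha_{tt}\le-0.45$, *and* $\ 2t\eta_{tt}\le34$.

(c) $\dfrac{\delta_*-\varepsilon}{1+2.5\varepsilon}\le\sup\eta_t\le\dfrac{\delta_*+\varepsilon}{1-2.5\varepsilon}$.

*Proof.* We use $\varepsilon<0.016$ and $0\le w\le1$ throughout. Note that $0.49<n<0.51$.

**Change of variable.** Expanding (9) gives $t=\frac{1-w}{1+w}+T$ and $\alpha=\frac{1-t}2+N$, where

$$
\begin{aligned}
T&=-\varepsilon w(1-w)+\tfrac{\varepsilon^2}4(w^3+4w^4-5w^5)+\tfrac{\varepsilon^3}8(w^3-6w^5+5w^7)+\varepsilon^4\eta_1,\\
2N&=-\varepsilon w+\varepsilon^2w^4+\tfrac{\varepsilon^3}8(w^3-6w^5+5w^7)+\varepsilon^4\eta_1.
\end{aligned}
$$

The factorization $\eta_1'=\frac1{32}w^3(1-5w^2)(2-23w^2+25w^4)$ gives $|\eta_1'|\le\frac12$. Using $|1-2w|\le1$ and otherwise summing absolute coefficients, we find

$$
|\eta_1''|\le72,\quad |T'|\le1.2\varepsilon,\quad |T''|\le0.045,\quad |N'|\le0.01,\quad |N''|\le0.002.
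$$

Hence $-t'=2\zeta/(1+w)^2$ with $|\zeta-1|\le2.5\varepsilon\le0.04$. Likewise, $t''$ differs from $4/(1+w)^3$ by at most 9%. Put $\gamma=-t''/t'$. Since $t\le\frac{1-w}{1+w}$,

$$
|t'|\ge0.48,\qquad 0.875\le\gamma\le\frac{2.28}{1+w},\qquad
\frac{2t}{t'^2}\le0.543(1-w)(1+w)^3\le0.92. \tag{11}
$$

For any function $V$ of $w$, we have $V_t=V'/t'$ and $V_{tt}=(V''+\gamma V')/t'^2$.

Next, $x\,dw/dx=-w(1-w^2)$ and $A_R\ge0.98\sqrt{(1-w)/(1+w)}$. For $x>0$, this gives

$$
0<xF_R''(x)=\frac{\zeta\,w(1-w)}{(1+w)A_R}\le1.07\,w\sqrt{1-w}<\tfrac12.
$$

At $x=0$, $F_R''=\varepsilon\alpha>0$.

**Bounds for $\alpha$.** From (11) and the bounds on $N$,

$$
|\alpha_t+\tfrac12|\le0.021,\qquad |\alpha_{tt}|\le0.025/t'^2,\qquad 2t|\alpha_{tt}|\le0.023.
$$

These prove the first two claims of (b).

**Bounds for $\beta$.** We have

$$
\frac1\alpha=\frac1w+1+\varepsilon J,\qquad
J=\frac{(1+w)^2n}{1-\varepsilon w(1+w)n},\qquad
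\beta=w-\varepsilon w^3J'.
$$

Let $\bar J$ be $J$ with $\varepsilon$ replaced by $0.016$ and $n$ by $\frac12+0.002(w+5w^3)$. Its power series at zero converges beyond $w=1$ and majorizes that of $J$ coefficientwise. Series division gives

$$
\bar J(1+h)=(2.082\ldots)+(2.266\ldots)h+(0.854\ldots)h^2+(0.246\ldots)h^3+O(h^4).
$$

Therefore $|J'|\le2.3$, $|J''|\le1.8$ and $|J'''|\le1.5$. It follows that $\beta'\ge0.86$ and $|\beta''|\le0.42$. Thus $\beta_t<0$, and

$$
t'^2\beta_{tt}\ge-0.42+0.875\cdot0.86>0,\qquad
|t'|(\beta_t+2\alpha_{tt})\le-0.86+\frac{0.05}{0.48}<0.
$$

Using $\alpha'=\alpha^2\beta/w^3$ and (9), we also obtain, for $w>0$,

$$
\alpha'-t\beta'=\alpha^2\Bigl[1+\varepsilon\bigl((2-3w^2)J'+w(1-w^2)J''\bigr)\Bigr]\ge\alpha^2(1-6.4\varepsilon)>0.
$$

Dividing by $t'<0$ completes (a).

**Bounds for $\eta$.** We have $\eta_0'\le\frac14(3w^2+45w^6)$, $\eta_0''\le\frac14(6w+390w^5)$ and $\gamma w\le1.14$. Including the contribution of $\varepsilon\eta_1$ gives $\eta''+\gamma\eta'\le111w^5+4$. Also,

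$$
(1-w)(1+w)^3w^5\le4(1-w^2)w^5<\tfrac12,\qquad (1-w)(1+w)^3\le\tfrac{27}{16}.
$$

So (11) yields $2t\eta_{tt}\le0.543(55.5+6.75)<34$, completing (b). Finally,

$$
\zeta\,\eta_t=\tfrac38w^2(1+w)^2(20w^2-35w^4-1)-\tfrac\varepsilon2(1+w)^2\eta_1'.
$$

The last term has absolute value at most $\varepsilon$, which proves (c). ∎

### B.6 Proof of the class-count threshold

**Part 1.** By (10), $\chi_{F_R}(2\nu)=1-5^{-5/2}\varepsilon^3$, while $\chi_{F_R}(\infty)=1$. Theorem 3 gives a trap with $p+2$ classes. Adding classes of sufficiently small weight preserves it.

**Part 2.** Consider a critical point of a nontrivial bank with at most $p$ competitors. Their points $m_j$ lie in a hyperplane $\langle m,\xi\rangle=h$ with $\|\xi\|=1$. By (6), so does $m_y$. On this hyperplane, write $m=h\xi+m^\perp$ and $k=\|m^\perp\|^2=t-h^2$. Equation (9) gives

$$
\xi^\top S(m)\xi=h^2+\varepsilon V(t),\qquad V=\alpha-h^2\beta.
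$$

The Hessian of $V$ in $m^\perp$ has eigenvalues $2V_t$ and $2(V_t+2kV_{tt})$. By Lemma 8(a),

$$
\begin{aligned}
V_t&=(\alpha_t-t\beta_t)+k\beta_t<0,\\
V_t+2kV_{tt}&=(\alpha_t-t\beta_t)+k(\beta_t+2\alpha_{tt})-2kh^2\beta_{tt}<0.
\end{aligned}
$$

Thus $\xi^\top S\xi$ is strictly concave on the part of the hyperplane inside $\mathbb B$. Some $m_j$ differs from $m_y$, so Jensen's inequality and (6) give $\xi^\top\nabla^2u\,\xi<0$.

**Part 3.** The uniform large-order expansion (DLMF 10.41.3 and 10.41.10) states that, uniformly in $x>0$,

$$
e^{\Phi_\nu(x)}=\frac{e^{s}}{(\nu+s)^\nu\sqrt{2\pi s}}
\left(1+\frac{3w-5w^3}{24\nu}+\frac{81w^2-462w^4+385w^6}{1152\nu^2}+O(\nu^{-3})\right).
$$

Taking logarithms, with $v=w^2$,

$$
F_R-\Phi_\nu=\tfrac12\log2\pi-\frac{v-6v^2+5v^3}{16\nu^2}+O(\nu^{-3}).
$$

As $x$ increases, $v$ decreases from one to zero. The $\nu^{-2}$ term, including its sign, first reaches its maximum at $v=(6+\sqrt{21})/15$ and then its minimum at $v=(6-\sqrt{21})/15$. Its largest drop and its total range both equal $d_*\nu^{-2}$. Theorem 4 gives the claim. ∎

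### B.7 Proof of the sharp repair

**Part 1.** By (2) and (10),

$$
\chi_{F_\lambda}(x)=\lambda\bigl[1+\varepsilon^3(\eta-\delta t)\bigr],
$$

where $\eta$ and $t$ are evaluated at $\lambda x$. By Lemma 8(c), $\eta_t>\delta$ somewhere. Since $t$ increases with $x$, so does $\chi_{F_\lambda}$ near that point. Theorem 3 gives a trap.

**Part 2.** Rescaling $z$ and all $a_j$ by $\lambda$ replaces $F_\lambda$ by $F_R/\lambda$ in (1). With $m=\nabla F_R$, the computation of (6) shows that a critical point satisfies $\sum\pi_jm_j=m_y$. Its Hessian is a positive multiple of

$$
\sum_{j\ne y}\pi_jS_\lambda(m_j)-S_\lambda(m_y),\qquad
S_\lambda(m)=\varepsilon(\alpha I-\beta\,mm^\top)+\lambda^{-1}mm^\top.
$$

Write $m_y=h_y\xi$ with $\|\xi\|=1$. Take $Q=I-\theta\xi\xi^\top\succ0$ with $\theta=40\varepsilon^3$. In terms of $h=\langle m,\xi\rangle$ and $t\ge h^2$,

$$
\Psi(h,t):=\operatorname{tr}(QS_\lambda)
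=1+\varepsilon^3(\eta-\delta t)-\theta\bigl[\varepsilon\alpha-\varepsilon h^2\beta+\lambda^{-1}h^2\bigr].
$$

We show that $\Psi$ decreases away from the axis $t=h^2$ and is concave along it.

The hypothesis and Lemma 8(c) give $\eta_t-\delta\le-21\varepsilon$. Since $\beta_t<0$ and $\alpha_t\ge-0.521$,

$$
\partial_t\Psi\le\varepsilon^3(-21\varepsilon+40\cdot0.521\,\varepsilon)<0.
$$

Hence $\Psi(h,t)\le\psi(h):=\Psi(h,h^2)$, with equality only on the axis.

On the axis, $S_\lambda$ has eigenvalue $\varepsilon\alpha$ on $\xi^\perp$, and $(p-1)\varepsilon=2+\varepsilon$. Therefore, with $t=h^2$,

$$
\psi(h)=(1-\theta)\bigl[1+\varepsilon^3(\eta-\delta t)\bigr]+\theta(2+\varepsilon)\alpha.
$$

Lemma 8(b) now gives

$$
\begin{aligned}
\frac12\frac{d^2\psi}{dh^2}&=(1-\theta)\varepsilon^3(\eta_t-\delta+2t\eta_{tt})+\theta(2+\varepsilon)(\alpha_t+2t\alpha_{tt})\\
&\le\varepsilon^3(34-80\cdot0.45)<0.
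\end{aligned}
$$

By Jensen's inequality,

$$
\sum_{j\ne y}\pi_j\Psi(h_j,t_j)\le\sum_{j\ne y}\pi_j\psi(h_j)\le\psi(h_y)=\Psi(h_y,t_y).
$$

Equality throughout forces every $m_j$ to equal $m_y$, so that the bank is trivial. For every other bank, $\operatorname{tr}(Q\nabla^2L)<0$, and the Hessian has a negative eigenvalue.

**Explicit dilations and accuracy.** For $\varepsilon<0.016$, the threshold in Part 1 exceeds $0.53$, and the threshold in Part 2 is below $0.98$. The choice $\lambda=1+\frac12\varepsilon^3$ has $\delta<\frac12$. The choice $\lambda=1+\varepsilon^3$ has $\delta>0.99$.

For the latter choice, $F_\lambda$ is trap-free, so Theorem 3 gives the lower bound in (5). Lemma 8 gives

$$
A_R(\lambda x)-A_R(x)\le\tfrac12\log\lambda\le\tfrac12\varepsilon^3.
$$

Adding the bound $|A_R-R_\nu|\le\frac14\varepsilon^3$ of Peng et al. (2026b), valid for $p\ge5$ and $x\ge0$, gives the upper bound. ∎
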